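\documentclass[reqno]{amsart}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\spann}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title[Risk-sensitive portfolios with transaction costs]{Long-run risk-sensitive portfolios with proportional transaction costs: a short existence proof and uniqueness under full support}
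\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the ergodic Bellman equation of a risk-averse or risk-neutral investor who trades at random times in a log L\'evy market, with proportional costs and no short selling. Jelito and Stettner used the Schauder theorem to show that, under an integrability condition, the equation has a Lipschitz solution with a concave homogeneous lift. We give a short proof of this theorem, with a smaller Lipschitz constant, using the contraction principle and the Arzel\`a--Ascoli theorem. When the returns also have full support, a single two-point lemma gives uniqueness of the maximiser and, up to a constant, of the solution. The growth condition and the concavity previously assumed for the latter result are not needed.

\bigskip
\noindent \textbf{Keywords:} risk-sensitive control; proportional transaction costs; ergodic Bellman equation; vanishing discount; maximum principle

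\bigskip
\noindent \textbf{MSC2020 subject classifications:} 91G10, 93E20, 90C40
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

This paper concerns an investor who may rebalance a portfolio at random times $0=\tau_0<\tau_1<\ldots$ and pays a proportional commission on each trade. If $W(t-)$ denotes the wealth just before time $t$, the quantity to be maximised is
\begin{equation}\label{eq:criterion}
\liminf_{n\to\infty}\frac{1}{\E[\tau_n]}\,\mu^\gamma\left[\ln \frac{W(\tau_n-)}{W(0-)}\right],
\qquad
\mu^\gamma[Z]:=\begin{cases}\frac1\gamma\ln\E[e^{\gamma Z}], & \gamma<0,\\ \E[Z], & \gamma=0.\end{cases}
\end{equation}
The optimal value and an optimal strategy can be read off from a solution to an ergodic Bellman equation; see \citet[Theorem 2.2]{JS}. Our subject is the equation itself, stated as~\eqref{eq:Bellman} below.

For the risk-sensitive criterion in frictionless markets, see \citet{BP}. The case $\gamma=0$ with transaction costs was treated by the vanishing discount method in \citet{AST} and \citet{PalS}. For i.i.d.\ returns in discrete time, \citet{PS} observed that the form of the costs makes the discounted value functions equicontinuous. They discount the log-returns inside $\mu^\gamma$, which changes the risk parameter at each step. For $\gamma<0$ their limit is therefore a sequence of equations, and they need a mixing condition to obtain a single one.

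Our starting point is \citet{JS}, where the mixing condition was removed. The main result there, Theorem~3.10, provides a Lipschitz solution $v$ whose homogeneous lift $\cW_v$ is concave. It rests on eight lemmas and the Schauder theorem. Under a full-support condition, their Theorem~3.14 shows that such a solution has a unique maximiser. Their Theorem~3.17 shows that such a solution is unique up to a constant if, in addition, a growth condition forces the optimal portfolio to contain every asset. We reprove all three theorems, for every $\gamma\le0$, with two changes of method.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Existence by contraction.} We work with $V=\ln\cW_v$ and describe the affordable portfolios by linear inequalities. Concavity of $V$ then passes through the Bellman operator $\cT$ directly, and one inequality yields both the span and the Lipschitz bound. Discounting becomes a convex combination of $\cT V$ with the logarithm of wealth, so it also preserves concavity. This gives Theorem~\ref{th:existence} under the standing assumptions $(\cA1)$--$(\cA3)$ of \citet{JS}. The Schauder theorem, the superadditivity of power means, and the analysis of the self-financing frontier are not used.
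\item \textbf{Uniqueness by merging two portfolios.} Under the full-support condition $(\cA4)$, both uniqueness statements follow from Lemma~\ref{lm:two_point}, which compares two optimal portfolios with their average. For the solution, it shows that two suitably chosen optimal portfolios have an asset in common, and one common asset is enough. This replaces the boundary perturbation argument of \citet[Proposition~3.16]{JS}. As a result, Theorem~\ref{th:uniqueness} needs no growth condition and covers all continuous solutions.
\end{enumerate}

Several ingredients are borrowed. From \citet{JS} we take the capital coordinates, the formula for the cost factor $s$, the idea that $\cT$ preserves concavity, the evaluation at the vertices of the simplex, and the comparison of two solutions at an extremum of their difference. The use of the Arzel\`a--Ascoli theorem follows \citet{PS}. Discounting at a fixed risk parameter is a standard device, see \citet{DMS} and \citet{Jas}; it is an instance of approximating a non-expansive map by contractions, as in \citet{Bro}. The function $D$ in~\eqref{eq:D} is modelled on the concavity function of \citet{Kor}. Everything we need from these sources is proved below.

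Section~\ref{S:prelim} states the assumptions and the equation. Section~\ref{S:Bellman} contains the proofs: we set up the operator in Section~\ref{S:operator}, prove existence in Section~\ref{S:existence}, and prove the two uniqueness results in Sections~\ref{S:maximiser} and~\ref{S:unique}. Section~\ref{S:examples} gives two examples on the role of the assumptions.

\section{Preliminaries}\label{S:prelim}

Let $\K:=\R^d_+\setminus\{\mathbf 0\}$ and $\cS:=\{\pi\in\K\colon\|\pi\|_1=1\}$. The vertices of $\cS$ are $e_1,\ldots,e_d$, and $\one$ is their sum. We write $\langle x,y\rangle$ for the scalar product, $x\cdot y$ for the componentwise product, and $G(x,y):=x\cdot y/\langle x,y\rangle$. The space $\mathcal C(\cS)$ of continuous functions carries the supremum norm $\|\cdot\|$, and $\spann v:=\sup_{\cS}v-\inf_{\cS}v$. Lipschitz constants refer to $\|\cdot\|_1$.

There are $d$ assets with positive prices $S_i(t)$ and growth factors $R_i(t):=S_i(t)/S_i(0)$. The waiting times $\eta_n:=\tau_n-\tau_{n-1}$ are i.i.d.\ and independent of the prices. We abbreviate
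\[
R:=R(\eta_1),\qquad r_{\min}:=\min_i\ln R_i,\qquad r_{\max}:=\max_i\ln R_i.
\]
Changing the capital held in the assets by $z\in\R^d$ costs $p(z):=\sum_i\max(c_iz_i,-h_iz_i)$, where $c_i,h_i\in[0,1)$. Put
\[
\bar c:=\max_i\max(c_i,h_i),\qquad \bar s:=\frac{1-\bar c}{1+\bar c},\qquad \Lambda:=\frac{\bar c}{1-\bar c},
\]
so that $1+2\Lambda=1/\bar s$. The fraction $s(\pi,\pi')$ of wealth left after a self-financing move from weights $\pi\in\cS$ to weights $\pi'\in\cS$ is the root $w$ of
\begin{equation}\label{eq:s_def}
w+p(w\pi'-\pi)=1.
\end{equation}
Lemma~\ref{lm:s} shows that this root exists and is unique.

We use the following assumptions of \citet{JS}, with the same labels.
\begin{enumerate}
\item[$(\cA1)$] (Increments). The log-price process is right-continuous, and its increments are independent and stationary.
\item[$(\cA2)$] (Waiting times). $\eta_1>0$ a.s.\ and $\E[\eta_1]<\infty$.
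\item[$(\cA3)$] (Integrability). $\E[r_{\max}]<\infty$, and $\E[e^{\gamma r_{\min}}]<\infty$ for all $\gamma<0$.
\item[$(\cA4)$] (Full support). If $t>0$ and $\pi\in\cS$ has positive coordinates, then $G(\pi,R(t))$ lies in each non-empty open subset of $\cS$ with positive probability.
\end{enumerate}
From now on $\gamma\le0$ is fixed and $(\cA1)$--$(\cA3)$ are in force. Condition $(\cA4)$ is assumed only where stated.

By $(\cA3)$, the variables $r_{\min}$, $r_{\max}$ and $e^{\gamma r_{\min}}$ are integrable. Hence $\mu^\gamma[Z]$ is finite whenever $r_{\min}-C\le Z\le r_{\max}+C$ for a constant $C$, and we apply $\mu^\gamma$ only to such variables. It has three properties:
\begin{enumerate}
\item[(E1)] $\mu^\gamma[Z+a]=\mu^\gamma[Z]+a$ for $a\in\R$;
\item[(E2)] if $Z\ge Z'$ a.s., then $\mu^\gamma[Z]\ge\mu^\gamma[Z']$, with equality only if $Z=Z'$ a.s.;
\item[(E3)] $\mu^\gamma[tZ+(1-t)Z']\ge t\mu^\gamma[Z]+(1-t)\mu^\gamma[Z']$ for $t\in[0,1]$.
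\end{enumerate}
The first two are clear from the definition. The third is H\"older's inequality for $\gamma<0$ and linearity for $\gamma=0$.

A \emph{solution} to the Bellman equation is a pair $(v,\lambda)\in\mathcal C(\cS)\times\R$ such that, for all $\pi\in\cS$,
\begin{equation}\label{eq:Bellman}
v(\pi)+\lambda\E[\eta_1]=\sup_{\pi'\in\cS}\Big(\ln s(\pi,\pi')+\mu^\gamma\big[\ln\langle\pi',R\rangle+v(G(\pi',R))\big]\Big).
\end{equation}
The \emph{lift} of $v\in\mathcal C(\cS)$ is the continuous, positively homogeneous function on $\R^d_+$ given by $\cW_v(\mathbf 0):=0$ and $\cW_v(x):=\|x\|_1e^{v(x/\|x\|_1)}$ for $x\in\K$.

\section{Solution to the Bellman equation}\label{S:Bellman}

\subsection{The Bellman operator in capital coordinates}\label{S:operator}

Let $\cL:=\prod_{i=1}^d[1-h_i,1+c_i]$. Its elements are the valuations of the assets that lie between the bid and the ask.

\begin{lemma}\label{lm:s}
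For $\pi,\pi'\in\cS$, Equation~\eqref{eq:s_def} has exactly one root, and
\begin{equation}\label{eq:s}
s(\pi,\pi')=\min_{\ell\in\cL}\frac{\langle\ell,\pi\rangle}{\langle\ell,\pi'\rangle}\ \ge\ \frac{1}{1+\Lambda\|\pi-\pi'\|_1}.
\end{equation}
In particular, $s$ is positive and continuous.
\end{lemma}
\begin{proof}
Since $\langle\one,z\rangle+p(z)=\max_{\ell\in\cL}\langle\ell,z\rangle$, Equation~\eqref{eq:s_def} reads $\max_{\ell\in\cL}\langle\ell,w\pi'-\pi\rangle=0$. The left-hand side is strictly increasing in $w$ and vanishes at the stated minimum. The bound follows from $\langle\ell,\pi\rangle\ge1-\bar c$ and $\langle\ell,\pi'-\pi\rangle=\langle\ell-\one,\pi'-\pi\rangle\le\bar c\|\pi-\pi'\|_1$.
\end{proof}

Let $\cH$ be the set of continuous functions $V\colon\K\to\R$ with $V(wx)=V(x)+\ln w$ for all $w>0$. These are exactly the functions $V=\ln\cW_v$, with $v=V|_{\cS}$. Differences of such functions are constant along rays, so $\cH$ with the uniform distance is isometric to $\mathcal C(\cS)$. For $V\in\cH$ and $x,y\in\K$, define
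\begin{gather*}
\cK(x):=\{z\in\K\colon\langle\ell,z\rangle\le\langle\ell,x\rangle\text{ for all }\ell\in\cL\},\\
\Psi_V(y):=\mu^\gamma[V(y\cdot R)],\qquad \cT V(x):=\sup_{y\in\cK(x)}\Psi_V(y).
\end{gather*}
We call $y\in\cK(x)$ \emph{$V$-optimal at $x$} if it attains this supremum.

For $\pi'\in\cS$, the variable $V(\pi'\cdot R)=\ln\langle\pi',R\rangle+v(G(\pi',R))$ lies between $r_{\min}-\|v\|$ and $r_{\max}+\|v\|$. So $\Psi_V\in\cH$, by dominated convergence and (E1). By~\eqref{eq:s}, for $\pi,\pi'\in\cS$ and $w>0$ we have $w\pi'\in\cK(\pi)$ if and only if $w\le s(\pi,\pi')$. Therefore
\begin{equation}\label{eq:T_weights}
\cT V(\pi)=\max_{\pi'\in\cS}\big(\ln s(\pi,\pi')+\Psi_V(\pi')\big),\qquad\pi\in\cS,
\end{equation}
which is the right-hand side of~\eqref{eq:Bellman}. Each maximiser $\pi'$ gives the $V$-optimal point $s(\pi,\pi')\pi'$. As $\cK(wx)=w\cK(x)$, optimal points exist at every $x\in\K$, and $\cT V(wx)=\cT V(x)+\ln w$. Thus~\eqref{eq:Bellman} is equivalent to
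\begin{equation}\label{eq:eigen}
\cT V=V+\kappa\quad\text{on }\K,\qquad\text{where }\kappa=\lambda\E[\eta_1].
\end{equation}

\begin{lemma}\label{lm:T}
Let $V,V'\in\cH$. Then:
\begin{enumerate}[label=(\roman*)]
\item on $\cS$, the function $\cT V$ is $\Lambda$-Lipschitz and has span at most $\ln(1/\bar s)$; in particular, $\cT V\in\cH$;
\item $\|\cT V-\cT V'\|\le\|V-V'\|$, and $\cT(V+a)=\cT V+a$ for $a\in\R$;
\item if $V$ is concave, so is $\cT V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\pi,\pi'\in\cS$, the point $y:=s(\pi,\pi')\pi'$ lies in $\cK(\pi)$, so $\cK(y)\subset\cK(\pi)$. Hence $\cT V(\pi)\ge\cT V(y)=\cT V(\pi')+\ln s(\pi,\pi')$, and~\eqref{eq:s} gives
\[
\cT V(\pi')-\cT V(\pi)\le\ln\big(1+\Lambda\|\pi-\pi'\|_1\big).
\]
The right-hand side is at most $\Lambda\|\pi-\pi'\|_1$, and also at most $\ln(1+2\Lambda)=\ln(1/\bar s)$.

(ii) This follows from (E1) and (E2).

(iii) The function $\Psi_V$ is concave by (E2) and (E3). Let $y,y'$ be $V$-optimal at $x,x'$, and let $t\in[0,1]$. The inequalities defining $\cK$ are linear, so $ty+(1-t)y'\in\cK(tx+(1-t)x')$. Hence
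\[
\cT V(tx+(1-t)x')\ge\Psi_V(ty+(1-t)y')\ge t\,\cT V(x)+(1-t)\,\cT V(x').\qedhere
\]
\end{proof}

\subsection{Existence of a solution}\label{S:existence}

The next result is Theorem~3.10 of \citet{JS}, with their Lipschitz constant $\Lambda/\bar s$ replaced by $\Lambda$.

\begin{theorem}\label{th:existence}
Let $\gamma\le0$ and $\pi_0\in\cS$, and assume $(\cA1)$--$(\cA3)$. Then~\eqref{eq:Bellman} has a solution $(v,\lambda)$ with $v(\pi_0)=0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\cW_v$ is concave and positively homogeneous on $\R^d_+$;
\item $\bar s\|x\|_1\le\cW_{v-\max v}(x)\le\|x\|_1$ for $x\in\R^d_+$;
\item $v$ is $\Lambda$-Lipschitz and $\spann v\le\ln(1/\bar s)$;
\item $\lambda=\cT V(\pi_0)/\E[\eta_1]$, where $V=\ln\cW_v$.
\end{enumerate}
\end{theorem}
\begin{proof}
The concave members of $\cH$ form a closed convex set, which contains $U_0(x):=\ln\|x\|_1$. By Lemma~\ref{lm:T}, for $\beta\in(0,1)$ the map
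\[
U\mapsto\beta\,\cT U+(1-\beta)U_0
\]
is a contraction of this set. Let $U_\beta$ be its fixed point. On $\cS$ we have $U_0=0$, and so $U_\beta=\beta\,\cT U_\beta$. By Lemma~\ref{lm:T}(i), the function $U_\beta$ is $\Lambda$-Lipschitz on $\cS$ and
\[
\spann(\cT U_\beta-U_\beta)=(1-\beta)\spann\cT U_\beta\le(1-\beta)\ln(1/\bar s).
\]
By the Arzel\`a--Ascoli theorem, $U_\beta-U_\beta(\pi_0)$ converges uniformly along some sequence $\beta\uparrow1$ to a concave $V\in\cH$ with $V(\pi_0)=0$. By Lemma~\ref{lm:T}(ii), $\spann(\cT V-V)=0$. So~\eqref{eq:eigen} holds with $\kappa=\cT V(\pi_0)$, and $v:=V|_{\cS}$ solves~\eqref{eq:Bellman} with $\lambda$ as in (iv). Lemma~\ref{lm:T}(i) gives (iii), and (iii) gives (ii).

For (i), put $\cW:=\cW_v=e^V$ and take $x,y\in\K$. The point $(x+y)/(\cW(x)+\cW(y))$ is a convex combination of $x/\cW(x)$ and $y/\cW(y)$, at both of which $V$ vanishes. Hence $V\ge0$ at this point, that is, $\cW(x+y)\ge\cW(x)+\cW(y)$. Being superadditive and positively homogeneous, $\cW$ is concave.
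\end{proof}

\subsection{The two-point lemma and uniqueness of the maximiser}\label{S:maximiser}

The support condition enters only through the following fact.

\begin{lemma}\label{lm:vertex}
Assume $(\cA4)$. If $f\colon\R^d_+\to\R$ is continuous and positively homogeneous, and $f(R)=0$ a.s., then $f(e_i)=0$ for all $i$.
\end{lemma}
\begin{proof}
Apply $(\cA4)$ with $\pi=\one/d$ and condition on $\eta_1$. This shows that $R/\|R\|_1$ lies in each non-empty open subset of $\cS$ with positive probability. The open set $\{\pi\in\cS\colon f(\pi)\ne0\}$ must therefore be empty.
\end{proof}

Given $V_1,V_2\in\cH$, write $\cW_1,\cW_2$ for the lifts $e^{V_1},e^{V_2}$, and define
\begin{equation}\label{eq:D}
D(x^1,x^2):=V_1\Big(\frac{x^1+x^2}{2}\Big)-\frac12V_1(x^1)-\frac12V_2(x^2),\qquad x^1,x^2\in\K.
\end{equation}

\begin{lemma}\label{lm:two_point}
Assume $(\cA4)$, and let $V_1,V_2\in\cH$ satisfy~\eqref{eq:eigen} with the same $\kappa$. For $k=1,2$, let $y^k$ be $V_k$-optimal at $x^k\in\K$. If $D(y^1\cdot R,y^2\cdot R)\ge\theta:=D(x^1,x^2)$ a.s., then
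\begin{equation}\label{eq:two_point}
\frac{y^1_i+y^2_i}{2}=e^{\theta+\frac12(V_2(e_i)-V_1(e_i))}\sqrt{y^1_iy^2_i},\qquad i=1,\ldots,d.
\end{equation}
\end{lemma}
\begin{proof}
Put $x:=\frac12(x^1+x^2)$ and $y:=\frac12(y^1+y^2)$, so that $y\in\cK(x)$. Using in turn~\eqref{eq:eigen}, the hypothesis on $D$, and (E3) with the optimality of $y^k$, we get
\begin{align*}
V_1(x)+\kappa&\ge\mu^\gamma[V_1(y\cdot R)]\\
&\ge\mu^\gamma\big[\theta+\tfrac12V_1(y^1\cdot R)+\tfrac12V_2(y^2\cdot R)\big]\\
&\ge\theta+\tfrac12V_1(x^1)+\tfrac12V_2(x^2)+\kappa=V_1(x)+\kappa.
\end{align*}
Thus the second inequality is an equality. By (E2), the function
\[
f(z):=\cW_1(y\cdot z)-e^\theta\sqrt{\cW_1(y^1\cdot z)\,\cW_2(y^2\cdot z)}
\]
satisfies $f(R)=0$ a.s. Lemma~\ref{lm:vertex} gives $f(e_i)=0$, which is~\eqref{eq:two_point}.
\end{proof}

Taking $V_1=V_2$, we recover Theorem~3.14 of \citet{JS}.

\begin{theorem}\label{th:maximiser}
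Let $\gamma\le0$ and assume $(\cA1)$--$(\cA4)$. If $(v,\lambda)$ solves~\eqref{eq:Bellman} and $\cW_v$ is concave, then the supremum in~\eqref{eq:Bellman} has exactly one maximiser for each $\pi\in\cS$, and this maximiser is a continuous function of $\pi$.
\end{theorem}
\begin{proof}
Let $\pi^1,\pi^2$ be maximisers at $\pi$. Put $V_1=V_2=V:=\ln\cW_v$, $x^1=x^2=\pi$ and $y^k:=s(\pi,\pi^k)\pi^k$. Since $V$ is concave, $D\ge0=D(\pi,\pi)$. By Lemma~\ref{lm:two_point}, $\frac12(y^1_i+y^2_i)=\sqrt{y^1_iy^2_i}$ for all $i$. Hence $y^1=y^2$ and $\pi^1=\pi^2$. A maximiser exists by~\eqref{eq:T_weights}. Its graph is the closed set
\[
\{(\pi,\pi')\in\cS\times\cS\colon\ln s(\pi,\pi')+\Psi_V(\pi')=v(\pi)+\lambda\E[\eta_1]\},
\]
so it is continuous by the compactness of $\cS$.
\end{proof}

\subsection{Uniqueness of the solution}\label{S:unique}

The last theorem contains Theorem~3.17 of \citet{JS}. We assume neither their growth condition nor the concavity of the lifts.

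\begin{theorem}\label{th:uniqueness}
Let $\gamma\le0$ and assume $(\cA1)$--$(\cA4)$. If $(v_1,\lambda_1)$ and $(v_2,\lambda_2)$ solve~\eqref{eq:Bellman}, then $\lambda_1=\lambda_2$ and $v_2-v_1$ is constant.
\end{theorem}
\begin{proof}
Put $V_k:=\ln\cW_{v_k}$ and $\kappa_k:=\lambda_k\E[\eta_1]$. Let $A_1$ and $A_2$ be the subsets of $\K$ on which $V_2-V_1$ attains its minimum and its maximum, respectively. Both are non-empty unions of rays, and each $A_k\cap\cS$ is compact. We show that $\kappa_1=\kappa_2$ and that $A_1\cap A_2\ne\emptyset$.

\medskip
\textsc{Step 1.} We claim that $\kappa_1=\kappa_2$ and that, if $y$ is $V_k$-optimal at $x\in A_k$, then
\begin{equation}\label{eq:invariance}
y\cdot R\in A_k\ \text{a.s.},\qquad\text{and}\qquad e_i\in A_k\ \text{whenever }y_i>0.
\end{equation}
For $k=1$ and $a:=\min(V_2-V_1)$, we have
\[
V_2(x)+\kappa_2\ge\mu^\gamma[V_2(y\cdot R)]\ge\mu^\gamma[V_1(y\cdot R)+a]=V_1(x)+a+\kappa_1=V_2(x)+\kappa_1.
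\]
So $\kappa_2\ge\kappa_1$. Exchanging the two solutions gives $\kappa_1\ge\kappa_2$, and hence equality holds throughout. By (E2), $y\cdot R\in A_1$ a.s. Lemma~\ref{lm:vertex}, applied to $f(z):=\cW_2(y\cdot z)-e^a\cW_1(y\cdot z)$, gives $y_i\big(\cW_2(e_i)-e^a\cW_1(e_i)\big)=0$. This proves~\eqref{eq:invariance} for $k=1$, and the case $k=2$ is symmetric.

\medskip
\textsc{Step 2.} The function $D$ attains its minimum over $A_1\times A_2$. Indeed, $D$ is unchanged when both arguments are multiplied by the same positive number. So it suffices to consider the pairs $(t\pi^1,(1-t)\pi^2)$ with $\pi^k\in A_k\cap\cS$ and $t\in(0,1)$. On such pairs, $D$ is the sum of $-\frac12\ln(t(1-t))$ and a bounded continuous function, so it tends to $+\infty$ uniformly as $t$ tends to $0$ or $1$.

Let $(x^1,x^2)$ be a minimiser, and let $y^k$ be $V_k$-optimal at $x^k$. By~\eqref{eq:invariance}, $(y^1\cdot R,y^2\cdot R)\in A_1\times A_2$ a.s., so Lemma~\ref{lm:two_point} applies. Choose $i$ with $y^1_i>0$. The left-hand side of~\eqref{eq:two_point} is positive, so $y^2_i>0$ as well. By~\eqref{eq:invariance}, $e_i\in A_1\cap A_2$. Thus the minimum and the maximum of $V_2-V_1$ coincide.
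\end{proof}

Together with Theorem~\ref{th:existence}, this shows that under $(\cA1)$--$(\cA4)$ every solution has a concave lift. Theorem~\ref{th:maximiser} then applies to every solution.

\section{Examples}\label{S:examples}

The first example shows that Theorem~\ref{th:uniqueness} covers markets excluded by the growth condition. The second shows that $(\cA4)$ cannot simply be dropped.

\begin{example}[A dominant asset]
Let $d=2$, $\eta_n\equiv1$, and let the log-prices be a Brownian motion with drift, with $\ln(R_1/R_2)\sim\mathcal N(m,\sigma^2)$ and $\sigma>0$. Then $(\cA1)$--$(\cA4)$ hold, so the solution is unique up to a constant for all $\gamma\le0$ and all cost rates. The growth condition $(\cA5)$ of \citet{JS}, taken at $\gamma=0$, requires in particular that $\E[R_2/R_1]=e^{-m+\sigma^2/2}>1$. It fails whenever $m\ge\sigma^2/2$.
\end{example}

\begin{example}[Constant prices]
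Let $\eta_n\equiv1$ and let the prices be constant, so that $R=\one$. For $\ell\in\cL$, the function $V(x):=\ln\langle\ell,x\rangle$ satisfies $\Psi_V=V$, and the definition of $\cK(x)$ gives $\cT V=V$. Take $d=2$ and all cost rates equal to $\bar c>0$. Then $\ell=\one$ and $\ell=(1+\bar c,1-\bar c)$ give two solutions with concave lifts whose difference is not constant. The second one is $v(t,1-t)=\ln(1-\bar c+2\bar ct)$. Its span is $\ln(1/\bar s)$ and its Lipschitz constant is $\Lambda$, so both bounds of Lemma~\ref{lm:T}(i) are attained.
\end{example}

\end{document}
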